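\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How many more applications do selfish applicants need?\\
Equilibrium versus planning in deferred acceptance with short lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare selfish and centrally planned applications in deferred acceptance when each doctor may apply to only $K$ hospitals. The market is large and balanced, public qualities increase with slopes bounded above and below, and each application reveals a match-specific fit. Suppose the fit is shared by the two sides, or matters only to hospitals, and is nonnegative with a log-concave density. Then $O(k)$ applications per doctor suffice for every equilibrium to have at least the welfare of the best planner with $k$. For uniform fit, every equilibrium loses $\Theta(1/K)$ per doctor. If instead the two sides draw uniform fits independently, the same guarantee takes $\exp(\Theta(\sqrt k))$ applications: the worst equilibrium loses $\Theta(1/\log K)$, while a planner loses $\Theta(1/\sqrt K)$. The upper bounds hold for all Nash and correlated equilibria of finite markets with at least $K^3$ doctors.
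\end{abstract}

\section{Introduction}

Clearinghouses for medical residencies and university admissions run the deferred acceptance algorithm of Gale and Shapley \cite{GS} on a small fraction of the possible pairs. Each applicant is evaluated by a few institutions, and she largely decides which ones. These decisions determine who remains unmatched, how well the market sorts by quality, and which good matches are ever discovered.

Beyhaghi, Saban and Tardos \cite{BST} asked what is lost when such decisions are selfish. They analyze a large market approximation with two tiers on each side, in which the value of a partner depends only on the partner's tier. Applicants mix ``reach'' and ``safe'' choices, and for balanced tiers with sufficiently separated values, symmetric equilibrium attains half of the optimal welfare. They leave open what happens with more quality levels and more realistic preferences, and what the tight welfare bounds are.

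Once the individual fit of a match has value, even a planner is limited by the number of evaluations. A designer who sets the length of the lists then faces a concrete question: \emph{how many applications must selfish applicants be given in order to do as well as a planner who has $k$?} We answer it for two models of fit. The answer is linear in $k$ in one and exponential in $\sqrt k$ in the other.

\paragraph{Our Results.}
We consider $n$ doctors and $n$ hospitals, each with a different public quality; quality increases with rank at a slope bounded above and below. The value of a partner is its quality plus a fit, which is revealed by an application. Each doctor chooses up to $K$ hospitals, and doctor-proposing deferred acceptance is run on the true preferences over the chosen pairs. We take $K$ to be at least a constant and $n\ge K^3$. Our benchmark $\OPT(k)$ is the welfare per doctor of a planner who adaptively inspects $kn$ pairs and then selects any matching among them, stable or not.

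\paragraph{Shared fit: a constant factor suffices.}
Suppose that a doctor and a hospital perceive the same fit, which is nonnegative and has a log-concave density. Doctors may give it any nonnegative weight, including zero. Theorem~\ref{thm:shared} shows that with $K\ge Ck$ applications \emph{every} equilibrium has welfare at least $\OPT(k)$. The constant $C$ depends on the market primitives, but not on $n$ or $k$. For uniform fit, matched partners differ in quality by $O(1/K)$ on average, and an $O(K^{-6/5})$ fraction of doctors is unmatched.

\paragraph{Independent fit: an exponential gap.}
Suppose instead that the two sides draw uniform fits independently, and doctors give theirs any fixed positive weight, however small. Theorem~\ref{thm:indep} shows that a large market can split into closed clubs of $K$ doctors and $K$ hospitals. This is a strict Nash equilibrium, and it loses $\Omega(1/\log K)$ per doctor. We also prove that no equilibrium loses more than $O(1/\log K)$.

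For uniform fits in large markets, with loss measured against matching everyone at the highest fit, the results are as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
 & planner's loss & worst equilibrium loss & $K$ needed to guarantee $\OPT(k)$\\ \hline
shared fit & $\Theta(1/k)$ & $\Theta(1/K)$ & $\Theta(k)$\\
independent fit & $\Theta(1/\sqrt k)$ & $\Theta(1/\log K)$ & $\exp(\Theta(\sqrt k))$
\end{tabular}
\end{center}

The difference comes from rejection chains. With shared fit, a doctor who applies to a hospital with which she forms a blocking pair is hired. Poorly matched hospitals therefore attract applications. In a club with independent fits, an outsider may be much better than the hospital's current doctor. But her proposal starts a chain of rejections that brings the hospital a still better insider, so she does not apply.

\paragraph{Related Literature.}
Utilities built from public quality and idiosyncratic fit were studied by Lee \cite{Lee}. In this model, Agarwal and Cole \cite{AC} construct an approximate equilibrium with $O(\log^2 n)$ proposals per agent. Allman and Ashlagi \cite{AA} add fits revealed by interviews. With $k$ interviews, they give a mechanism with loss $O(1/\sqrt k)$ in which sincere reporting is an $O(1/\sqrt k)$-equilibrium, and they construct an approximate equilibrium for unilaterally chosen interviews. Cole and Jangir \cite{CJ} and Allman et al.\ \cite{AASY} analyze further selection and signaling rules. These papers evaluate specified behavior, and they allow tastes known before applying, which we do not. To our knowledge, ours are the first tight welfare rates for all exact equilibria in a market with both continuous quality and valuable fit. Haeringer and Klijn \cite{HK} study constrained lists under complete information, and Gimbert et al.\ \cite{GMM} study existence and computation of equilibria under incomplete information.

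Closed interview groups are due to Lee and Schwarz \cite{LS}, who show that they maximize the probability of matching among equilibria with a given number of interviews. Allman and Ashlagi \cite{AA} treat them as a mechanism and observe, using Pittel \cite{Pittel}, that they give hospitals poor matches. What we add is that they form a strict equilibrium despite opportunities to reach upward, and that they are the worst equilibrium up to a constant. In contrast, for equal qualities and uniformly random applications, Kanoria et al.\ \cite{KMQ} show that both sides have average rank about $\sqrt K$ when $1\ll K\ll\log^2 n$.

Comparing an equilibrium to an optimum with fewer resources follows Roughgarden and Tardos \cite{RT}. We use diminishing returns of application portfolios, as in Chade and Smith \cite{CS}, and the menu description of deferred acceptance, for which see Gonczarowski et al.\ \cite{GHT}. Our count of blocking pairs was suggested by the Diaconis--Graham comparison of inversions and displacement \cite{DG}.

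\section{Model}\label{sec:model}

Doctors $i$ and hospitals $j$ are named by their \emph{positions} in $\{1/n,2/n,\dots,1\}$, and each hospital has one opening. Qualities are given by increasing functions $u,w:[0,1]\to(0,\infty)$ whose difference quotients lie in $[1/\Gamma,\Gamma]$. We extend them to $\mathbb R$ with the same slope bounds. A match of $i$ and $j$ is worth
\[
a_{ij}=u(j)+\lambda\xi_{ij}\quad\text{to the doctor},\qquad b_{ij}=w(i)+\zeta_{ij}\quad\text{to the hospital}.
\]
Being unmatched is worth $0$. The fits $(\xi_{ij},\zeta_{ij})$ are i.i.d.\ across pairs, and we consider two cases.
\begin{itemize}
\item \emph{Shared fit}: $\lambda\ge0$, and $\xi_{ij}=\zeta_{ij}$ is nonnegative with a log-concave density. Examples are the uniform, exponential and truncated normal distributions.
\item \emph{Independent fit}: $\lambda>0$, and $\xi_{ij},\zeta_{ij}$ are independent and uniform on $[0,1]$.
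\end{itemize}

Before seeing any fit, doctor $i$ chooses a set $S_i$ of at most $K$ hospitals. The fits of the chosen pairs are revealed, and doctor-proposing deferred acceptance is run on the resulting preferences, which are almost surely strict. Ranking $S_i$ truthfully is dominant for a doctor. As in \cite{BST}, hospitals are assumed truthful.

An \emph{equilibrium} is a joint distribution of the sets, independent of the fits, under which no doctor gains by changing her set after seeing it. This includes all pure and mixed Nash equilibria, so one exists. Let $X_i$ and $Y_j$ be the realized utilities. Define welfare per doctor and average quality by
\[
W=\frac1n\E\Big[\sum_iX_i+\sum_jY_j\Big],\qquad q=\frac1n\sum_i\big(u(i)+w(i)\big).
\]

Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $u,w,\lambda$ and the fit distribution. \emph{Throughout, $K$ exceeds a sufficiently large constant and $n\ge K^3$.}

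Define $Q(p)$ by $\Pr(\zeta>Q(p))=p$, with $Q(1)$ the left end of the support. A log-concave density has log-concave distribution and survival functions \cite{BB}. In particular, $x\mapsto Q(e^{-x})$ is concave.

Recall that $\OPT(k)$ is the best welfare per doctor obtainable by inspecting at most $kn$ pairs, one at a time, and choosing a matching of inspected pairs. Every equilibrium has $W\le\OPT(K)$.

\begin{proposition}\label{prop:planner}
Let $1\le k\le n$. With shared fit, $\OPT(k)\le q+(1+\lambda)Q(1/(ek))$. With independent fit, $\OPT(k)=q+1+\lambda-\Theta(1/\sqrt k)$.
\end{proposition}
\begin{proof}
The decision to inspect a pair is independent of its fits. Hence, for every $z\ge0$,
\[
\OPT(k)\le q+z+k\,\E(\lambda\xi+\zeta-z)^+ .
\]
For shared fit take $z=(1+\lambda)Q(1/k)$. The right side becomes $q+(1+\lambda)\E\,Q(e^{-V}/k)$, where $V$ is exponential with mean one, and Jensen's inequality applies.

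For independent fit take $z=1+\lambda-c/\sqrt k$. The last term is $O(c^3/\sqrt k)$, so a small $c$ gives the upper bound. For the lower bound, divide the market into at most $2n/k$ balanced groups of at most $k$ doctors. Inspect all pairs within each group, and assign each doctor in turn to the remaining hospital with the highest total fit. A choice among $m$ hospitals loses $O(1/\sqrt m)$ in expectation, so each group loses $O(\sqrt k)$.
\end{proof}

\paragraph{Equilibrium analysis.}
We use these standard facts \cite{RS}. Deferred acceptance is strategy-proof for doctors and returns their optimal stable matching. All stable matchings match the same agents. There is a hospital-optimal stable matching, and adding a doctor makes no hospital worse off in it.

Let $Y_j^*$ be the utility of $j$ in the hospital-optimal stable matching of the chosen pairs. Given all fits and the other doctors' sets, call $j$ \emph{available} to $i$ if she would obtain $j$ by applying only to $j$. This does not depend on $S_i$, and it depends on her fits only through $\zeta_{ij}$.

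\begin{lemma}\label{lem:menu}
\begin{enumerate}
\item[(a)] A doctor obtains the best available hospital in her set, and is unmatched if there is none.
\item[(b)] If $j\notin S_i$, $a_{ij}>X_i$ and $b_{ij}>Y_j^*$, then $j$ is available to $i$.
\item[(c)] If $j$ is available to $i$, then $b_{ij}$ is at least the utility of $j$ in the hospital-optimal stable matching of the market without $i$.
\item[(d)] With shared fit the stable matching is unique, so $Y_j^*=Y_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If some list obtains $j$, then strategy-proofness for a doctor who wants only $j$ shows that $j$ is available. Strategy-proofness also shows that ranking $S_i$ truthfully does at least as well as listing any one of its members.

(b) Add $j$ to $S_i$. If the new outcome did not match $i$ to $j$, it would be stable in the original market. It would then give $i$ at most $X_i$ and $j$ at most $Y_j^*$, so $(i,j)$ would block it.

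(c) When $i$ lists only $j$, she is matched to $j$ in every stable matching, including the hospital-optimal one. Her entry does not hurt $j$ in that matching.

(d) All preferences agree with one order on pairs: by $u(j)/\lambda+w(i)+\zeta_{ij}$ if $\lambda>0$, and lexicographically by $(j,b_{ij})$ if $\lambda=0$. The top pair belongs to every stable matching. Remove its two agents and repeat.
\end{proof}

Let $X_i'$ be the value of the second best available hospital in $S_i$, or $0$ if there is none. Dropping a random one of $K$ applications costs the doctor $\E[X_i-X_i']/K$. We call
\[
M=\frac1{nK}\sum_i\E[X_i-X_i']
\]
the \emph{price} of an application. Set $g_{ij}=0$ for $j\in S_i$. For $j\notin S_i$ let
\[
g_{ij}=\E_{\xi_{ij},\zeta_{ij}}\big[(a_{ij}-X_i)^+\,\one\{b_{ij}>Y_j^*\}\big],
\]
where the expectation is over the unrevealed fits of this pair only.

\begin{lemma}\label{lem:price}
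In every equilibrium, for any deterministic sets $J_i$ of at most $\rho n$ hospitals each,
\[
\E\sum_i\sum_{j\in J_i}g_{ij}\le\rho n^2M .
\]
\end{lemma}
\begin{proof}
Condition on $S_i$ and let $j\notin S_i$. Let the doctor add $j$, first dropping a uniformly random application if $|S_i|=K$. Availability is unchanged. Dropping costs at most $\E[X_i-X_i'\mid S_i]/K$ and leaves her with at most $X_i$. By Lemma~\ref{lem:menu}(a,b), adding $j$ then gains at least $\E[g_{ij}\mid S_i]$. The deviation is not profitable, so $\E g_{ij}\le\E[X_i-X_i']/K$. Sum over $i$ and $j\in J_i$.
\end{proof}

\section{Equilibrium Efficiency with Shared Fit}\label{sec:shared}

In this section and Appendix~\ref{app:shared} the fit is shared. Put
\[
t=Q(1/K),\qquad \eps=Q(1/K)-Q(2/K),\qquad \sigma=K\eps .
\]
For uniform fit, $t=1-1/K$, $\eps=1/K$ and $\sigma=1$. An agent's \emph{target} is the value of a partner at the same position with fit $t$. This is $u(i)+\lambda t$ for doctor $i$ and $w(j)+t$ for hospital $j$. An agent's \emph{deficit} is the positive part of target minus utility.

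\begin{theorem}\label{thm:shared}
With shared fit, there is a constant $C$ such that every equilibrium satisfies
\[
W\ge\OPT(k)\qquad\text{whenever }K\ge Ck .
\]
Moreover, $M=O(\eps/K)$, and in expectation the average deficit is $O(\eps)$, the sum of $|i-j|$ over matched pairs is $O(\eps n)$, and the unmatched fraction is $O(\eps^{6/5})$. For fit uniform on $[0,1]$, every equilibrium has $W=q+1+\lambda-\Theta(1/K)$.
\end{theorem}

The proof consists of two lemmas, which bound the deficits and the price in terms of each other. Both are stated using
\[
s=\max\{\eps,\sqrt{\sigma M}\}.
\]
We will also use that fits above $t$ contribute little. Log-concavity gives $\Pr(\zeta>t+z)\le2^{-z/\eps}/K$ for $z\ge0$. At most $nK$ pairs are chosen, independently of their fits, so
\begin{equation}\label{eq:excess}
\E\sum_{(i,j)\text{ matched}}\big((\zeta_{ij}-t)^+\big)^m\lesssim n\eps^m,\qquad m=1,2 .
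\end{equation}

\begin{lemma}\label{lem:deficit}
For every $y>0$, the expected fraction of doctors with deficit above $y$ is $O((s/y)^{6/5})$. The expected average deficit over all agents is $O(s)$.
\end{lemma}
\begin{proof}[Proof sketch]
Away from the bottom of the market, an agent with deficit $y$ has $\Omega(yn)$ potential partners with whom a new application gains $\Omega(y^2/\sigma)$. Lemma~\ref{lem:price} bounds the number of such pairs at distance $O(y)$. A more distant partner has a much larger deficit of its own, which gives a contracting recursion over scales. The bottom needs a separate estimate. The full proof is in Appendix~\ref{app:shared}.
\end{proof}

\begin{lemma}\label{lem:boot}
$KM\lesssim s$.
\end{lemma}
\begin{proof}
Write $\tau_i=u(i)+\lambda t$. We must show that
\[
\sum_i\int_0^\infty\Pr(X_i'\le\theta<X_i)\,d\theta\lesssim ns .
\]
The range $\theta\ge\tau_i$ contributes at most $\sum_i\E(X_i-\tau_i)^+$. Each hospital is used at most once, so $\sum_i\E(X_i-\tau_i)\le O(n\eps)$ by \eqref{eq:excess}. Adding the deficits and using Lemma~\ref{lem:deficit} bounds this contribution by $O(ns)$.

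Fix $i$ and $0\le\theta<\tau_i$, and condition on all sets and on the other doctors' fits. For $j\in S_i$, let $A_j$ be the event that $j$ is available and $a_{ij}>\theta$. It depends only on $\zeta_{ij}$, so these events are independent. Write $p_j$ for their probabilities and $P=\prod_j(1-p_j)$. The conditional probability of $X_i'\le\theta<X_i$ is
\[
\sum_{j\in S_i}p_j\prod_{l\ne j}(1-p_l).
\]

The terms with $p_j\le1/2$ sum to at most $2P\ln(1/P)\lesssim P^{9/10}$. For $\theta=\tau_i-y$, the expectation of $P$ is the probability that the deficit of $i$ is at least $y$. By Jensen's inequality and Lemma~\ref{lem:deficit}, these terms contribute at most a constant times
\[
n\int_0^\infty\min\{1,(s/y)^{27/25}\}\,dy\lesssim ns .
\]

Call a fit \emph{poor} if it is at most $Q(1/4)$. If $p_j>1/2$, then $A_j$ occurs with a poor fit with probability at least $p_j-1/4\ge p_j/2$. When $A_j$ is the only event that occurs, $i$ is matched to $j$. So the remaining terms sum to at most twice the probability that $X_i>\theta$ and $i$ is matched with a poor fit. Such a match is worth $O(1)$. After integrating over $\theta$ and summing over $i$, it therefore suffices to show that the expected number of poor matches is $O(ns)$.

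The hospitals' total deficit is at least $\sum_j(w(j)+t-Y_j)\ge\sum_{\text{matched}}(t-\zeta_{ij})$. Lemma~\ref{lem:deficit} and \eqref{eq:excess} thus give $\E\sum_{\text{matched}}(t-\zeta_{ij})^+\lesssim ns$. Each poor match adds at least the constant $Q(1/8)-Q(1/4)$ to this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
If $s>\eps$, then $s^2=\eps KM\lesssim\eps s$ by Lemma~\ref{lem:boot}. So in all cases $s\lesssim\eps$ and $M\lesssim\eps/K$. Lemma~\ref{lem:deficit} now bounds the average deficit. It also bounds the unmatched fraction, as an unmatched doctor has deficit at least $u(0)$. In a matched pair, the agent with the higher position has deficit at least $|i-j|/\Gamma-(1+\lambda)(\zeta_{ij}-t)^+$. With \eqref{eq:excess}, this bounds the sum of $|i-j|$.

The deficit bound gives $W\ge q+(1+\lambda)(t-m\eps)$ for a constant integer $m$. Concavity of $Q(e^{-x})$ gives $t-m\eps\ge Q(2^m/K)$. If $K\ge e2^mk$, this is at least $Q(1/(ek))$, and Proposition~\ref{prop:planner} yields $W\ge\OPT(k)$. For uniform fit, the matching upper bound on $W$ follows from $W\le\OPT(K)$.
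\end{proof}

\section{Equilibrium Efficiency with Independent Fit}\label{sec:indep}

We now let the fits be independent, and call $q+1+\lambda-W$ the \emph{loss}. When $K$ divides $n$, divide the positions into consecutive blocks of $K$. The doctors and hospitals of one block form a \emph{club}. In the \emph{club profile}, each doctor applies to the $K$ hospitals of her club.

\begin{theorem}\label{thm:indep}
With independent fit, every equilibrium has loss $O(1/\log K)$. If $n\ge K^8$ is a multiple of $K$, the club profile is a strict Nash equilibrium with loss $\Omega(1/\log K)$.

Consequently, there are constants $C,c>0$ such that every equilibrium has $W\ge\OPT(k)$ if $K\ge e^{C\sqrt k}$, while the club equilibrium has $W<\OPT(k)$ if $K\le e^{c\sqrt k}$ and $k\le n$.
\end{theorem}

The last statement follows from the first two and Proposition~\ref{prop:planner}. For those we may assume $\lambda=1$. Indeed, dividing doctors' utilities by $\lambda$ preserves the equilibria. It changes the loss by at most a constant factor, since each side's part of the loss is nonnegative.

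\begin{lemma}\label{lem:club}
If $n\ge K^8$ is a multiple of $K$, the club profile is a strict Nash equilibrium, and each hospital's expected fit is $1-\Omega(1/\log K)$.
\end{lemma}
\begin{proof}[Proof sketch]
Giving up a club application costs $\Omega(K^{-2})$. An outside application helps only if both fits are within $\delta=O(\log^3K/K)$ of the top, by Lemma~\ref{lem:menu}(c), and so gains $O(\delta^3)$. Yet each hospital receives only $O(\log K)$ proposals. Appendix~\ref{app:club} gives the full proof, including deviations that replace many applications.
\end{proof}

For the upper bound, let $y=K^{-1/10}$. Call a proposal from $i$ to $j$ \emph{good} if $|i-j|\le y$ and $\xi_{ij}\ge1-y$. Let $N_j$ be the number of good proposals that $j$ receives during deferred acceptance.

\begin{lemma}\label{lem:one}
In every equilibrium, $\E\,\#\{j:N_j=0\}\lesssim yn$.
\end{lemma}
\begin{proof}
Utilities are bounded, so $M\lesssim1/K$. Let $z=K^{-1/5}$, and consider a doctor $i>z$ with $X_i<u(i-z)+1-z$. In the hospital-optimal matching, at least $zn/2-1$ hospitals $j\ge i-z$ are vacant or hold a doctor at position at most $i-z/2$. All but $K$ of them are outside $S_i$, and these have $g_{ij}\ge(z^2/2)\cdot z/(2\Gamma)$. By Lemma~\ref{lem:price}, the expected number of such doctors is $O(nM/z^4)=O(zn)$. Therefore
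\[
\E\sum_i(u(i)+1-X_i)^+\lesssim zn .
\]
The sum on the left is at least $\sum_{\text{matched}}(i-j)^+/\Gamma$. It is also at least
\[
\sum_i(u(i)+1-X_i)=\sum_{\text{matched}}(1-\xi_{ij})+\sum_{j\text{ vacant}}(u(j)+1).
\]
Finally, $\sum_{\text{matched}}(j-i)$ is at most the number of vacancies. So the number of vacancies and $\sum_{\text{matched}}(|i-j|+1-\xi_{ij})$ both have expectation $O(zn)$. By Markov's inequality, all but $O(zn/y)=O(yn)$ hospitals in expectation are matched through a good proposal.
\end{proof}

The next lemma is a coupon collector bound for an arbitrary pattern of applications. It does not use equilibrium.

\begin{lemma}\label{lem:many}
Let $L=\frac1{40}\ln(1/y)$. For any fixed sets $S_i$ of size at most $K$,
\[
\E\,\#\{j:N_j<L/4\}\lesssim y^{-1/10}\,\E\,\#\{j:N_j=0\}+n/L .
\]
\end{lemma}
\begin{proof}[Proof sketch]
After a time change, good proposals arrive at the hospitals as independent Poisson processes. The difficulty is that the algorithm might stop each process just after its first arrival. But a doctor contributes at most $2y$ to any one clock, so a small sample of doctors nearly determines the final clock readings. A union bound over samples rules out such precise stopping. The full proof is in Appendix~\ref{app:coupon}.
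\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Lemma~\ref{lem:club} gives the lower bound. For the upper bound, put $m=\lceil L/4\rceil$. Average Lemma~\ref{lem:many} over the equilibrium sets and apply Lemma~\ref{lem:one}. The expected fraction of hospitals with $N_j<m$ is then $O(1/L)$.

Reveal $\zeta_{ij}$ only when $i$ proposes to $j$. The hospital's fits for its successive good proposals, padded with fresh draws, are i.i.d.\ uniform. If $N_j\ge m$, then $Y_j$ is at least $w(j)-\Gamma y$ plus the largest of the first $m$ draws. Hospitals therefore lose $O(y+1/m+1/L)=O(1/\log K)$ on average. Doctors lose $O(K^{-1/5})$, by the proof of Lemma~\ref{lem:one}.
\end{proof}

\section{Conclusion}

In the markets studied here, the cost of letting applicants choose depends on whether the two sides agree about fit. When they agree, a constant factor more applications makes up for selfishness, for the stability requirement, and for the lack of adaptivity. When their uniform fits are independent, every equilibrium still becomes efficient as lists grow, but the worst does so only at a logarithmic rate.

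Our results are asymptotic, and the constants are too large to guide the choice of a practical list length. Qualities must increase strictly, so the tiered model of \cite{BST} is not a special case. We leave open the \emph{best} equilibrium with independent fit, partially correlated fits, tastes known before applying, and unbalanced markets.

\appendix
\section{Proof of Lemma~\ref{lem:deficit}}\label{app:shared}

Let $G(y)=\Pr(\zeta>t-y)$. No deficit exceeds $\bar y=u(1)+w(1)+(1+\lambda)t$. Recall that $Y_j^*=Y_j$ and $\sigma M\le s^2$.

\begin{claim}\label{cl:tail}
We have $\sigma\gtrsim1$ and $1\lesssim t\lesssim\sigma^{1/3}$. For $0\le y\le\bar y$, we have $G(y)\gtrsim(y+y^3)/\sigma$.
\end{claim}
\begin{proof}
Let $f$, $F$ and $m_0>0$ be the density, distribution function and median of $\zeta$. The interval $[t-\eps,t]$ has probability $1/K$, so $f\ge1/\sigma$ somewhere in it. Since $f$ is bounded, $\sigma\gtrsim1$. Since $f/F$ is nonincreasing, $f\ge1/(2\sigma)$ on $[m_0,t-\eps]$. Together with $G(0)=\eps/\sigma$, this gives $G(y)\ge\min\{1/2,y/(2\sigma)\}$, which settles $y\le1$.

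The hazard rate $f/(1-F)$ is nondecreasing, so it is at least a constant $c>0$ on $[m_0,t]$. For $1\le y\le t-m_0$ we get
\[
1/2\ge G(y)\ge G(1)e^{c(y-1)}\gtrsim y^3/\sigma .
\]
If $t-m_0\ge1$, taking $y=t-m_0$ shows $t^3\lesssim\sigma$; otherwise this bound is immediate. Clearly $t\ge m_0$. Finally, for $t-m_0<y\le\bar y$ we have $G(y)\ge1/2$ and $y+y^3\lesssim\sigma$.
\end{proof}

In particular, $s\gtrsim1/K$, and $s/y\gtrsim1/K$ for $y\le\bar y$. As $K/n\le K^{-2}$, we obtain
\begin{equation}\label{eq:size}
K/n\lesssim s^2,\qquad K/n\lesssim(s/y)^2\quad\text{for }0<y\le\bar y .
\end{equation}

Define the \emph{levels} of doctor $i$ and hospital $j$ by
\[
\alpha_i=\max\{0,u^{-1}(X_i-\lambda t)\},\qquad\beta_j=\max\{0,w^{-1}(Y_j-t)\}.
\]
Unmatched agents have level $0$. A matched pair satisfies $\alpha_i\le j+h$ and $\beta_j\le i+h$, where $h=\Gamma(1+\lambda)(\zeta_{ij}-t)^+$ is the pair's \emph{excess}. An agent's \emph{gap} is the positive part of position minus level. Let $n\Phi(y)$ be the expected number of agents with gap above $y$.

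\begin{claim}\label{cl:gap}
$\Phi(y)\lesssim(s/y)^2$ for all $y>0$.
\end{claim}
\begin{proof}
We may assume $s\le y<1$, and hence $yn\ge8$. Call $(i,j)$ \emph{promising} if
\[
|i-j|\le32y,\qquad j\ge\alpha_i+y/4,\qquad i\ge\beta_j+y/4 .
\]
For such a pair, a fit above $t-y/(8\Gamma(1+\lambda))$ gives $b_{ij}>Y_j$ and $a_{ij}\ge X_i+y/(8\Gamma)$. So $g_{ij}\gtrsim y^2/\sigma$ unless $j\in S_i$. By Lemma~\ref{lem:price} and \eqref{eq:size}, the expected number of promising pairs is
\[
O(n^2\sigma M/y+Kn)=O(n^2s^2/y).
\]

Let doctor $i$ have gap above $y$, so that $i>y$. At least $(1-i+3y/4)n$ hospitals have $j\ge i-3y/4$. At most $(1-i+y/2)n+1$ doctors lie above $i-y/2$. Hence at least $yn/8$ of these hospitals are vacant or hold a doctor $i'\le i-y/2$. Each of them has $j\ge\alpha_i+y/4$ and falls into one of three cases.
\begin{enumerate}
\item $\beta_j>i-y/4$. Then $j$ is matched, and its pair has excess $h>i-i'-y/4$. So $h>y/4$ and $i\in(i',i'+2h)$. A given pair arises in this way for at most $2hn$ doctors $i$.
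\item $\beta_j\le i-y/4$ and $j>i+32y$. Then $j$ has gap above $32y$, and $i\in(\beta_j,j)$. The number of doctors $i$ for which a given $j$ arises is at most $n$ times its gap.
\item Otherwise, $(i,j)$ is promising.
\end{enumerate}
The same count holds with the sides exchanged. Adding the two counts,
\[
\frac{yn}8\,\#\{\text{gap}>y\}\le2\,\#\{\text{promising pairs}\}+4n\sum_{\text{matched}}h\,\one\{h>y/4\}+n\sum_{\text{agents}}\text{gap}\cdot\one\{\text{gap}>32y\}.
\]
The first sum is at most $(4/y)\sum h^2$, which has expectation $O(ns^2/y)$ by \eqref{eq:excess}. Let $A=\sup_{x\ge s}x^2\Phi(x)$, which is at most $2$. The second sum has expectation
\[
n\Big(32y\,\Phi(32y)+\int_{32y}^\infty\Phi(x)\,dx\Big)\le\frac{nA}{16y}.
\]
Thus $y^2\Phi(y)\le O(s^2)+A/2$. Taking the supremum over $y$ gives $A\lesssim s^2$.
\end{proof}

A gap is comparable to a deficit unless the level has been truncated at $0$. We account for the truncation separately for $\lambda>0$ and $\lambda=0$. For the tail bound it suffices to consider $s\le y\le\bar y$.

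\paragraph{The case $\lambda>0$.}
Let $\eta=c_0y$ and $r=\eta(s/y)^{2/5}\le\eta$, where $c_0$ is a small constant; in particular, $\eta\le t$. An agent with deficit above $y$ and position above $r$ has gap above $r$. Let $Z$ count the other agents with deficit above $y$, namely those at positions at most $r$.

Call a doctor \emph{deep} if $X_i\le u(0)+\lambda(t-\eta)$, and a hospital \emph{deep} if $Y_j\le w(0)+t-\eta$. Unmatched agents are deep. A doctor counted by $Z$ has $X_i<u(0)+\lambda t-y/2$, so she is deep. If she is matched, her fit is below $t-y/(2\lambda)$. Her hospital then gets at most $w(0)+\Gamma r+t-y/(2\lambda)$, so it is deep too.

Likewise, a hospital counted by $Z$ has $Y_j<w(0)+t-y/2$ and is deep. Its doctor, if it has one, gets at most $u(0)+\Gamma r+\lambda(t-y/2)$ and is deep. The two sides have equally many unmatched agents. Hence each side has at least $Z/2$ deep agents.

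Let $R$ count the deep hospitals at positions above $r$. They have level $0$, so $\E R\le n\Phi(r)$. Every deep doctor has at least $Z/2-R-K$ deep hospitals in $(0,r]$ outside her set. For each such pair, Claim~\ref{cl:tail} and $y+y^3\ge y^2$ give
\[
g_{ij}\ge(\lambda\eta/2)\,G(\eta/2)\gtrsim y^3/\sigma .
\]
Lemma~\ref{lem:price}, applied to the hospitals in $(0,r]$, gives $\E[((Z/2-R-K)^+)^2]\lesssim n^2rs^2/y^3$. By Jensen's inequality, Claim~\ref{cl:gap} and \eqref{eq:size},
\[
\Phi(r)+\frac{\E Z}n\lesssim\frac{s^2}{r^2}+\frac Kn+\frac{s\sqrt r}{y^{3/2}}\lesssim(s/y)^{6/5}.
\]
This is the tail bound for both sides. Integrating over $y$ bounds the average deficit by $O(s)$.

\paragraph{The case $\lambda=0$: doctors.}
Doctors' deficits are bounded, so we may assume $s\le1$ and $y\le u(1)$. A matched doctor's deficit is at most $\Gamma$ times her gap, and Claim~\ref{cl:gap} applies.

Let $Z$ now be the number of unmatched doctors. Put $r=s^{2/5}$, and let $R$ count the vacancies above $r$, so $\E R\le n\Phi(r)$. An unmatched doctor and a vacant hospital outside her set have $g_{ij}\ge u(0)$. As before, $\E[((Z-R-K)^+)^2]\lesssim rn^2M\lesssim rn^2s^2$. Hence
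\[
\E Z/n\lesssim s^2/r^2+K/n+s\sqrt r\lesssim s^{6/5}\lesssim(s/y)^{6/5}.
\]
This proves the tail bound, and hence the bound on the mean, for doctors.

\paragraph{The case $\lambda=0$: hospitals.}
The deficit of $j$ is at most $\Gamma$ times its gap, plus $\Delta_j=(w(0)+t-Y_j)^+$. The expected average gap is $O(s)$ by Claim~\ref{cl:gap}, so it remains to bound $\sum_j\Delta_j$. Claim~\ref{cl:tail} gives $\Delta_j+\Delta_j^3\lesssim\sigma$. In particular, positions $j\le K^{-2}$ contribute $O(n\sigma/K^2)=O(ns)$.

Cover the other positions by bands $B_r=(r,2r]$, where $r=2^l/K^2<1$ and $l\ge0$. At least $\lfloor rn/2\rfloor\gtrsim rn$ doctors have $X_i\le u(r/2)$. For each of them and each $j\in B_r\setminus S_i$ with $\Delta_j>0$,
\[
g_{ij}\ge\frac r{2\Gamma}G(\Delta_j)\gtrsim\frac r\sigma(\Delta_j+\Delta_j^3).
\]
Omitting $S_i$ reduces the sum of $\Delta_j+\Delta_j^3$ by $O(K\sigma)$. Lemma~\ref{lem:price}, applied to $B_r$, therefore gives
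\[
\frac1n\E\sum_{j\in B_r}(\Delta_j+\Delta_j^3)\lesssim\frac{\sigma M}r+\frac{K\sigma}n\lesssim\frac{s^2}r ,
\]
where we used $K\sigma/n\le\eps/K\lesssim s^2$. The bounds $s^2/r$ sum to $O(s)$ over the bands with $r\ge s$. For $r<s$, H\"older's inequality gives
\[
\frac1n\E\sum_{j\in B_r}\Delta_j\lesssim r^{2/3}(s^2/r)^{1/3}=r^{1/3}s^{2/3},
\]
and these bounds also sum to $O(s)$. This completes the proof. \qed

\section{Proofs for Independent Fit}

Throughout this appendix $\lambda=1$.

\subsection{Proof of Lemma~\ref{lem:club}}\label{app:club}

Call an event \emph{likely} if it has probability $1-O(K^{-4})$. Qualities within a club differ by at most $\kappa=\Gamma K/n=O(K^{-7})$. By a union bound, it is likely that no member of a given club has two in-club fits within $\kappa$ of each other. Its rankings then agree with those of the \emph{ideal club}, in which qualities are equal and preferences are uniformly random.

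\paragraph{The ideal club.}
We use the classical coupling with coupon collection \cite{Wilson}. A free doctor proposes to a uniformly random hospital, and repeated proposals are rejected. The process ends when every hospital has received a proposal, which is likely to happen within $\lceil5K\ln K\rceil$ steps.

Let $m=\lceil40\ln K\rceil$. By Chernoff bounds, it is likely that every hospital receives fewer than $m$ proposals. Draw a hospital's fits in order of arrival. Its final fit is likely to be at most the largest of the first $m$ draws, and so has expectation at most $1-1/(m+1)+O(K^{-4})$. This proves the claim about hospitals.

Fix a doctor $i$. Each step displaces her with conditional probability at most $1/K$, so she is likely to be displaced fewer than $m$ times. While all hospitals have fewer than $m$ proposals, each of her new proposals is accepted with conditional probability at least $1/m$. Another Chernoff bound shows that she is likely to obtain one of her top $\ell=8m^2$ choices.

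Let $A$ be the set of club hospitals available to her. It is nonempty and independent of her fits $\xi_{ij}$. Given its size, it is a uniformly random subset. If $|A|\le K/(2\ell)$, her top $\ell$ choices miss $A$ with probability at least $1/2$. So $|A|>K/(2\ell)$ is likely.

Suppose she keeps a fixed set of $k\ge1$ club hospitals. Given $|A|$, the probability that none of them is both available and has $\xi_{ij}\ge1-x$ is at most $\exp(-xk|A|/K)$, for $0\le x\le 1$. Here we use that a convex function of a sample sum has no larger mean without replacement than with replacement \cite{Hoeffding}. Put
\[
\delta_k=8\ell\ln K/k .
\]
If $\delta_k<1$, she is likely to obtain a fit of at least $1-\delta_k$. Taking $k=K$ and exchanging the sides, a given hospital is likely to have fit at least $1-\delta_K$ in the hospital-optimal matching.

\paragraph{Outside applications.}
Return to the actual market. Put $\tau=u(i)+1$ and $V_j=a_{ij}\one\{j\text{ is available to }i\}$. We claim that, for $j$ in another club and $x\ge2\delta_K$,
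\begin{equation}\label{eq:outside}
\E(V_j-\tau+x)^+\lesssim x^3+K^{-4}.
\end{equation}
The hospital-optimal utility of $j$ is unaffected by removing $i$, and is likely to be at least $w(j)+1-x$. On that event, by Lemma~\ref{lem:menu}(c), a positive contribution to \eqref{eq:outside} from an available $j$ requires
\[
\zeta_{ij}\ge1-x+w(j)-w(i)\qquad\text{and}\qquad\xi_{ij}\ge1-x+u(i)-u(j).
\]
Both can hold only if $|i-j|\le\Gamma x$. In that case they are independent events of probability $O(x)$ each, and the contribution is $O(x)$. An unavailable $j$ contributes nothing when $x\le1$, and for $x>1$ the bound is trivial. This proves \eqref{eq:outside}.

\paragraph{Deviations.}
A deviation keeps $k<K$ club hospitals and adds at most $K-k$ others. It yields the largest $V_j$ in the new set.

Suppose first that $k\ge K^{3/4}$. In the ideal club, the best and second best available values differ in expectation by at least $1/(K+1)$, the mean spacing of $K$ uniform draws. By symmetry, the best hospital is dropped with probability $(K-k)/K$, independently of this difference. So dropping costs her at least
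\[
\frac{K-k}{K(K+1)}-O(K^{-4}).
\]
The kept hospitals are likely to give her at least $\tau-2\delta_k$. By \eqref{eq:outside}, each outside hospital therefore adds $O(\delta_k^3+K^{-4})=o(K^{-2})$. The deviation is strictly worse.

Now suppose that $k<K^{3/4}$, and let $x=K^{-4/5}$. A club hospital has $\E(V_j-\tau+x)^+\le(x+\kappa)^2$. Summing over the new set, the deviation is worth at most
\[
\tau-x+\sum_j\E(V_j-\tau+x)^+\le\tau-x+O(K^{3/4}x^2+Kx^3+K^{-3})=\tau-x+o(x).
\]
Staying in the club is worth at least $\tau-2\delta_K-O(K^{-4})=\tau-o(x)$. Again the deviation is strictly worse. \qed

\subsection{Proof of Lemma~\ref{lem:many}}\label{app:coupon}

\paragraph{Poisson clocks.}
Run deferred acceptance in continuous time. Doctor $i$ has an aspiration $\theta_i$, initially $u(1)+1$. At each moment, the lowest-positioned free doctor with positive aspiration lowers it at unit speed. She proposes to $j\in S_i$ when it reaches $a_{ij}$, and the fits of the pair are revealed at that moment. This produces the usual set of proposals.

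For $j\in S_i$ with $|i-j|\le y$, define
\[
h_{ij}(x)=-\ln\big(1-\min\{y,(u(j)+1-x)^+\}\big),
\]
and set $h_{ij}=0$ for other pairs. These functions are $2$-Lipschitz and bounded by $2y$. Since $\xi_{ij}$ is uniform, the good proposal from $i$ to $j$ has compensator (integrated hazard rate) $h_{ij}(\max\{\theta_i,a_{ij}\})$.

Put $H_j(\theta)=\sum_ih_{ij}(\theta_i)$, and write $H_j$ for its value at the final aspirations. The final compensator $\Lambda_j$ of the good proposals to $j$ satisfies
\begin{equation}\label{eq:clock}
H_j-2yN_j\le\Lambda_j\le H_j ,
\end{equation}
because only pairs that made a good proposal contribute differently to $H_j$ and $\Lambda_j$.

We use Meyer's time change theorem \cite{BN}: counting processes in a common filtration, with no simultaneous jumps and with continuous compensators tending to infinity, are independent unit-rate Poisson processes evaluated at those compensators. To apply it, continue each count after the algorithm ends with independent Poisson arrivals. We obtain independent unit-rate Poisson processes $\Pi_j$ with $N_j=\Pi_j(\Lambda_j)$. The $\Lambda_j$ may depend on all of these processes.

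\paragraph{A small family of sets.}
We construct a deterministic family $\mathcal B$ of $\exp(O(n\sqrt y\log K))$ sets of hospitals with the following property. For every $\theta\in[0,u(1)+1]^n$, some $B\in\mathcal B$ contains all $j$ with $H_j(\theta)\le L$ and no $j$ with $H_j(\theta)\ge4L$, apart from $O(n\sqrt y)$ exceptions. The construction is Maurey's sampling argument \cite{Pisier}.

Round each $\theta_i$ down to a multiple $\tilde\theta_i$ of $K^{-2}$. This changes the $H_j$ by at most $2n/K$ in total, so at most $2n/K$ of them change by more than $1$. Sample a set $R$ of doctors, each independently with probability $\sqrt y$, and put
\[
\hat H_j=y^{-1/2}\sum_{i\in R}h_{ij}(\tilde\theta_i),\qquad B=\{j:\hat H_j\le2L\}.
\]
Then $\hat H_j$ has mean $H_j(\tilde\theta)$ and variance at most $2\sqrt y\,H_j(\tilde\theta)$. By Chebyshev's inequality, a hospital with $H_j(\tilde\theta)\le L+1$ or $H_j(\tilde\theta)\ge4L-1$ is misclassified with probability $O(\sqrt y)$. So for some $R$, both $|R|$ and the number of exceptions are $O(n\sqrt y)$.

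The set $B$ is determined by $R$ and $(\tilde\theta_i)_{i\in R}$. Each $\tilde\theta_i$ has $O(K^2)$ possible values, so there are $\exp(O(n\sqrt y\log K))$ such descriptions. Let $\mathcal B$ consist of the sets they describe.

\paragraph{Few clocks stop early.}
For a fixed $B$, Hoeffding's inequality shows that
\begin{equation}\label{eq:empty}
\#\{j\in B:\Pi_j(4L)=0\}\ge e^{-4L}|B|-y^{1/5}n
\end{equation}
except with probability $\exp(-2y^{2/5}n)$. Since $\sqrt y\log K=o(y^{2/5})$, inequality \eqref{eq:empty} holds for all $B\in\mathcal B$ at once, except with probability $\exp(-y^{2/5}n)\le1/L$.

On this event, choose the set $B$ that corresponds to the final aspirations. By \eqref{eq:clock}, a hospital with $H_j<4L$ and $\Pi_j(4L)=0$ has $N_j=0$. As $e^{4L}=y^{-1/10}$, it follows that
\[
\#\{j:H_j\le L\}\le|B|+O(n\sqrt y)\lesssim y^{-1/10}\,\#\{j:N_j=0\}+y^{1/10}n .
\]
The last term is $O(n/L)$.

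Finally, suppose $H_j>L$ and $N_j<L/4$. Then $\Lambda_j\ge L/2$ by \eqref{eq:clock}, so $\Pi_j(L/2)<L/4$. This has probability $O(1/L)$ by Chebyshev's inequality. Adding the two cases and taking expectations proves the lemma. \qed

\end{document}
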